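\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Polynomial-time Fourier training of equal-weight scale mixtures and location mixtures on the line, from any initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent error bound for mixtures trained against an empirical characteristic function (CF) assumes that the nonconvex training loss has been made small. We remove this assumption for univariate mixtures of $K$ equally weighted components with one trained parameter each, either a scale or a location. We choose the Fourier nodes and weights so that the loss approximates the energy of the kernel $-\log\cosh$. For this energy, a Blaschke-product identity turns approximate local stability into global accuracy. Projected gradient descent, with a small minimum spacing between parameters, then succeeds from any initialization in a number of steps polynomial in $K$ and in the parameter range. The target needs no separation and may have infinitely many components. With $M$ i.i.d.\ samples and $K=\lceil\sqrt M\rceil$, the unweighted squared loss on geometric nodes gives expected $L_1$ error $O(M^{-1/2}\log^{7/2}M)$ for every centered Gaussian scale mixture whose log-scale has an exponential moment. This includes the Cauchy, Student, Laplace and symmetric stable laws. For location mixtures with a known kernel and bounded locations, a weighted loss gives expected $L_2$ error $M^{-3/8}$ for the Gaussian kernel and $M^{-1/2}$ for the Cauchy kernel, up to logarithms and a factor cubic in the range. The bounds extend to resampled data and, for scale mixtures, to spherical laws in any fixed dimension.
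\end{abstract}

\section{Introduction}
A finite mixture with a closed-form CF can be fitted by matching that CF to the empirical CF at finitely many frequencies. The fit is a density at every stage of training, and the sample is read only once. Dang and Entoma \cite{DE} develop this method for Gaussian--Laplace mixtures and report good results on heavy-tailed targets. Their error bound \cite[Theorem~3.1]{DE} assumes that the achieved loss is at most some $\varepsilon_1$. The loss is nonconvex in the locations and scales, so it remains to explain when gradient training returns a good density, and how long this takes.

Earlier work on this question follows two lines. The first concerns the likelihood and the Expectation--Maximization (EM) algorithm. EM converges globally for two balanced Gaussians \cite{XHM,DTZ}. With three or more equally weighted components, the likelihood can have bad local maxima even on the line \cite{Jin}. Zhou, Xu, Fazel and Du \cite{ZXFD} prove polynomial-time convergence of over-parameterized gradient EM in any dimension. They require well-separated components, initial means drawn from the target, and weights re-optimized at each step. For univariate Gaussian location mixtures with free weights, \cite{EM26} obtains global convergence of EM by counting sign changes. Such a count can show that a stationary point is unstable, but does not by itself say how fast the iterates leave it.

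The second line treats the components as particles that descend a kernel energy. For smooth kernels, the known guarantees impose conditions along the trajectory \cite{AKSG}, or train the weights from a start that covers the parameter space \cite{Chizat}. The energy of the nonsmooth kernel $-|x|$ is convex in the sorted particles \cite{DSBHS}. However, a mixing law is seen only through its components, and for the components considered here its high frequencies are damped exponentially. An energy that can be estimated at a polynomial rate calls for an analytic kernel, and smoothing $-|x|$ destroys the convexity. Smoothed versions have been used for training in \cite{Zhang,RQS}.

We show that one analytic smoothing, $-\log\cosh x$, has a quantitative substitute for convexity, and that it arises directly from Fourier training. Let $K$ be the number of fitted components and let the target's mixing law be supported in $[-R,R]$. Our results are the following.
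\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item For equal weights, projected gradient descent stops from any initialization after $O((R+\log K)K^{13})$ steps. Its output satisfies a deterministic density-error bound with no hypothesis on the achieved loss (Theorem~\ref{thm:main}).
\item For centered Gaussian scale mixtures, the loss is the mean squared error of \cite{DE} on geometrically spaced nodes. If the log-scale has an exponential moment, the trained density attains the parametric $L_1$ rate up to a power of $\log M$. For Gaussian and Cauchy location mixtures, a weighted loss gives polynomial rates with polynomial dependence on $R$ (Corollary~\ref{cor:iid}).
\item Every sufficiently accurate second-order stationary point of the limiting energy has discrepancy $O((R+\log K)\log K/K)$ (Corollary~\ref{cor:landscape}). For some targets, no configuration does better than order $1/K$.
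\end{itemize}
To our knowledge, this is the first guarantee for gradient training of such mixtures that holds from arbitrary starts, needs no separation, and is polynomial in both the range and the accuracy. Polynomial-time estimation as such is not new here, since one can fit weights on a fixed grid by convex programming. Our subject is local descent on the nonlinear parameters. We do not cover joint training of locations and scales, and $K$ must grow with the desired accuracy.

The proof uses three classical ideas: squaring the node polynomial, as in Gaussian quadrature and moment problems \cite{KS,Lindsay}; reflecting interpolation nodes into poles, as in rational approximation \cite{ML}; and selecting nodes by a weighted Fekete criterion \cite{ST}.

Section~\ref{sec:method} defines the models and the algorithm, and Section~\ref{sec:error} proves the error bounds. Sections~\ref{sec:pseudo} and~\ref{sec:multi} treat dependent data and spherical laws in higher dimensions. Section~\ref{sec:cost} gives the computational cost, and Section~\ref{sec:end} lists open questions.

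\section{An equal-weight Fourier-mixture method}\label{sec:method}
\subsection{Data-driven setting}
Let $g$ be a density on $\R$ with CF $G$. The data enter through $\widehat G_M(\eta)=M^{-1}\sum_{m=1}^M e^{i\eta X_m}$, evaluated at nodes $\eta_1,\dots,\eta_P$. We measure their error by
\begin{equation}\label{eq:E}
\cE^2=\frac1P\sum_{p=1}^P|\widehat G_M(\eta_p)-G(\eta_p)|^2 .
\end{equation}
The main theorem uses only $|\widehat G_M|\le1$. The observations need not be independent, and need not be drawn from $g$.

Fix an integer $K\ge3$ and a real $R\ge1$, and put
\[
\ell=\log K,\qquad D=R+\ell .
\]
The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

\subsection{Description}
Let $\varphi$ be the standard normal density.

\begin{assumption}[Target densities]\label{ass}
There is a probability measure $\nu$ on $[-R,R]$ such that one of the following holds.
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=2.5em]
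\item[(S)] Scale model: $g(z)=\int e^{-y}\varphi(e^{-y}z)\,\nu(dy)$.
\item[(L)] Location model: $g(z)=\int f(z-sy)\,\nu(dy)$. Here $s>0$, and $f$ is a known density whose CF $\Phi$ satisfies
\[
|\Phi(\omega/s)|\ge e^{-\pi\omega/4}\quad(0\le\omega\le4\ell/\pi),
\qquad
\beta:=\sup_{\omega\in\R}e^{\pi|\omega|/4}|\Phi(\omega/s)|<\infty .
\]
\end{enumerate}
\end{assumption}

\begin{remark}[Examples]\label{rem:ex}
The number $s$ is a unit of length that the user chooses. For $f=\varphi$, take $s=\sqrt{8\ell}/\pi$. Then $\omega^2/(2s^2)\le\pi\omega/4$ exactly on $[0,4\ell/\pi]$, and $\beta=e^{\pi^2s^2/32}=K^{1/4}$. For the standard Cauchy kernel, $s=4/\pi$ gives $\beta=1$. Unbounded log-scales are treated in Corollary~\ref{cor:iid}.
\end{remark}

For $x\in\R^K$, let $\nu_x$ be the measure with mass $1/K$ at each $x_k$. The fitted density $\widehat g(\cdot;x)$ is obtained by replacing $\nu$ with $\nu_x$, and $\widehat G(\cdot;x)$ is its CF.

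\subsection{Training loss and algorithm}
\paragraph{Scale model.}
Put $\Delta=1/(8\ell^2)$, let $t_p$ run through $\Delta\mathbb Z\cap[-4D,4D]$, and set $\eta_p=\sqrt2\,e^{t_p}$. With $\chi(t)=\exp(-e^{2t})$ we have $\widehat G(\eta_p;x)=\int\chi(y+t_p)\,\nu_x(dy)$. Let $d_p=\widehat G(\eta_p;x)-\re\widehat G_M(\eta_p)$ and define
\begin{equation}\label{eq:S}
L(x)=\Delta\sum_pd_p^2,\qquad u(\zeta)=2\Delta\sum_p\chi'(\zeta+t_p)\,d_p .
\end{equation}
Up to a factor and an additive constant, $L$ is the unweighted mean squared CF error.

\paragraph{Location model.}
Put $\Delta=1/D$, let $\omega_p=(p-\frac12)\Delta$ run through $(0,4\ell/\pi]$, and set $\eta_p=\omega_p/s$. Let $d_p=(\widehat G(\eta_p;x)-\widehat G_M(\eta_p))/\Phi(\eta_p)$ and define
\begin{equation}\label{eq:L}
L(x)=\frac\Delta2\sum_p\frac{|d_p|^2}{\omega_p\sinh(\pi\omega_p/2)},\qquad
u(\zeta)=\Delta\sum_p\frac{\cos(\omega_p\zeta)\im d_p-\sin(\omega_p\zeta)\re d_p}{\sinh(\pi\omega_p/2)} .
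\end{equation}

In both models, the \emph{force} $u$ depends on $x$. It is entire and real on $\R$, and
\[
K\nabla L(x)=(u(x_1),\dots,u(x_K)).
\]

\paragraph{Training algorithm.}
Set $h=K^{-7/2}$ and $\delta=K^{-6}$. Let $\Pi$ be the Euclidean projection onto the convex set
\[
\mathcal C=\{x\in\R^K:\ x_1\ge-D,\quad x_{k+1}-x_k\ge h\ \ (1\le k<K),\quad x_K\le D\}.
\]
The step size is $\gamma=1/C_0$, where $C_0$ is the absolute constant of Lemma~\ref{lem:force}.

\begin{algorithm}[H]
\caption{Projected Fourier training}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $x^0\in\R^K$ and set $x=\Pi(x^0)$.
\STATE Compute $x^+=\Pi\big(x-\gamma K\nabla L(x)\big)$.
\STATE If $\|x^+-x\|_2\le\gamma\delta$, return $\widehat x=x^+$. Otherwise set $x=x^+$ and go to step 2.
\end{algorithmic}
\end{algorithm}

\section{Error analysis}\label{sec:error}
We compare $u$ with the ideal force
\begin{equation}\label{eq:v}
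v(\zeta)=\int\tanh(\zeta-y)\,\rho(dy),\qquad\rho=\nu-\nu_x .
\end{equation}
We then show that almost all parameters are locally stable when the algorithm stops, and that this makes $v$ small. With $\kappa=1/(8\ell)$, we work on the rectangles
\[
Q=\{|\re\zeta|\le3D,\ |\im\zeta|\le\tfrac\pi4-\kappa\},\qquad
Q'=\{|\re\zeta|\le2D,\ |\im\zeta|\le\tfrac\pi4-2\kappa\}.
\]

\subsection{Sampling, discretization and truncation errors}
\begin{lemma}[The force]\label{lem:force}
There is an absolute constant $C_0\ge3$ such that, in both models and for $x\in[-D,D]^K$:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $0\le L\le C_0D$, the map $K\nabla L$ is $C_0$-Lipschitz, and $|u'(\zeta)|\le C_0$ for $|\im\zeta|\le\pi/8$;
\item $|u-v|\le\varepsilon$ on $Q$, where $\varepsilon=C_0D^{3/2}(\cE+1/K)$.
\end{enumerate}
\end{lemma}
The proof is a quadrature calculation, given in Appendix~\ref{app}.

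\subsection{Training error}
Put $\theta=(12+3C_0)K^{-5/2}$. Call a point $y\in\R$ \emph{stable} if
\begin{equation}\label{eq:stable}
|u(y)|\le\theta\qquad\text{and}\qquad u'(y)\ge-\theta .
\end{equation}

\begin{lemma}[Few unstable equilibria]\label{lem:count}
Let $u$ be real on $\R$ and analytic on $|\im\zeta|\le\pi/8$, with $|u'|\le C_0$ there. Let $Y\subset[-D,D]$ consist of points at least $h$ apart, at each of which $|u|\le2\delta$ and $u'<-\theta$. Then $|Y|\lesssim D\ell$.
\end{lemma}

\begin{proof}
Cauchy's estimate gives $|u''|\le3C_0$ on $\R$. Hence $u'\le-\theta/2$ within distance $h/3$ of each $y\in Y$. Since $\theta h/6\ge2\delta$, the function $u$ has a zero in each of these disjoint intervals.

Fix $y\in Y$. By Jensen's formula, $u'$ has at most $\log_2(C_0/\theta)\lesssim\ell$ zeros within distance $\pi/16$ of $y$. By Rolle's theorem, $u$ has $O(\ell)$ real zeros there. So $O(\ell)$ points of $Y$ lie within distance $\pi/32$ of $y$, and the claim follows.
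\end{proof}

\begin{lemma}[Termination]\label{lem:stop}
Algorithm~\ref{alg} stops after at most $CDK^{13}$ iterations. For the force at $\widehat x$, the fraction of indices $k$ such that $\widehat x_k$ is not stable is at most $C(\varepsilon+D\ell/K)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:force}(i) and the descent inequality for a projected gradient step,
\[
L(x^+)\le L(x)-\frac{C_0}{2K}\|x^+-x\|_2^2 .
\]
Every iteration before the last therefore lowers $L$ by at least $\delta^2/(2C_0K)$. Since $0\le L\le C_0D$, the first claim follows.

At the last iteration, put $q=K\nabla L(x)+(\widehat x-x)/\gamma$. Then $-q$ lies in the normal cone of $\mathcal C$ at $\widehat x$, and $\|q-K\nabla L(\widehat x)\|_2\le2\delta$. From now on, write $x$ for $\widehat x$. There are multipliers $\lambda_0,\dots,\lambda_K\ge0$ with
\[
q_k=\lambda_{k-1}-\lambda_k,\qquad|q_k-u(x_k)|\le2\delta .
\]
They belong to the $K+1$ constraints of $\mathcal C$ in their natural order, and each vanishes if its constraint is slack. Split the indices into maximal runs $a,\dots,b$ whose consecutive gaps equal $h$. A run spans at most $Kh=K^{-5/2}$. There are three cases.

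\emph{Runs with $a<b$ that do not touch $\pm D$.} Here $\lambda_{a-1}=\lambda_b=0$, so
\[
q_a+\dots+q_b=0,\qquad q_a\le0\le q_b .
\]
The equality gives $|u|\le2\delta+C_0Kh\le\theta$ on $[x_a,x_b]$. The inequalities give a point of this interval at which $u'\ge-4\delta/h$. Hence $u'\ge-4\delta/h-3C_0Kh\ge-\theta$ on the whole interval. Every member of the run is stable.

\emph{Runs with $a=b$ that do not touch $\pm D$.} Here $q_a=0$, so $|u(x_a)|\le2\delta$. By Lemma~\ref{lem:count}, all but $O(D\ell)$ of these points are stable.

\emph{Runs that touch $\pm D$.} Suppose that $x_b=D$, and let $m_+$ be the $\nu_x$-mass of the run. Then $q_a=-\lambda_a\le0$, so $v(x_a)\le2\delta+\varepsilon$. On the support of $\nu$ we have $x_a-y\ge\ell-1$, and on the run we have $\tanh(x_a-x_k)\le0$. Thus
\[
v(x_a)\ge1-CK^{-2}-(1-m_+),
\]
and $m_+\lesssim\varepsilon+K^{-2}$. The endpoint $-D$ is symmetric.
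\end{proof}

\subsection{From local stability to global accuracy}
The next lemma is the central step, and its idea is clearest in the exact case. Suppose that $v=0$ and $v'\ge0$ at every atom $z$ of $\nu_x$. With $B=\prod_z\tanh(\cdot-z)$, identity \eqref{eq:id} below gives
\[
\int B^2\,d\nu+\sum_z\frac{v'(z)}{B'(z)^2}=0 .
\]
Every term is nonnegative, so every term vanishes, and then $v\equiv0$. In general $B'(z)$ can be exponentially small in $K$. We therefore apply the identity to a well-conditioned subset of the atoms.

\begin{lemma}[Blaschke certificate]\label{lem:cert}
Let $x\in[-D,D]^K$ and $\varepsilon\ge0$. Let $u$ be analytic near $Q$ and real on the real axis, with $|u-v|\le\varepsilon$ on $Q$. Let $m$ be the $\nu_x$-mass of the points that are not stable. Then
\[
\sup_{Q'}|v|\lesssim m+D\varepsilon+D\ell/K .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choice of nodes.} Let $\Gamma$ be the set of stable atoms of $\nu_x$, and let $\tau=K^{-1/2}$. Choose $S\subset\Gamma$ to maximize
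\[
\tau^{-|S|}\prod_{z,z'\in S,\ z<z'}|\tanh(z-z')| .
\]
Put $B(\zeta)=\prod_{z\in S}\tanh(\zeta-z)$, and let $B_z$ be the same product without the factor for $z$. Adding a point to $S$, or removing one, cannot increase the maximized quantity. Hence
\begin{equation}\label{eq:fek}
|B|\le\tau\ \text{ on }\Gamma,\qquad|B_z(z)|\ge\tau\ \text{ for }z\in S .
\end{equation}
The second bound shows that an interval of length one contains $O(\ell)$ points of $S$. In particular, $|S|\lesssim D\ell$.

For real $a$ and $b$,
\[
|\tanh(a+ib)|^2=\frac{1-t}{1+t},\qquad t=\frac{\cos2b}{\cosh2a}.
\]
So $|\tanh|\le1$ on the strip $|\im\zeta|\le\pi/4$, and the same holds for $B$ and $B_z$. Consider one factor of $B$. On the horizontal sides of $Q$ we have $t\le2\kappa/\cosh2a$. On the vertical sides we have $|a|\ge2D$ and $t\le1/\cosh 2a$. In both cases $t\le1/2$, and the sum of the values of $t$ over $S$ is $O(1)$, because $\kappa\ell=1/8$. Therefore
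\begin{equation}\label{eq:Blow}
|B|^{-1}\le C\quad\text{on }\partial Q .
\end{equation}

\emph{Step 2: the identity.} For a function $w$ analytic near $S$, let $a_z(w)$ and $r_z(w)$ be the coefficients of $(\zeta-z)^{-2}$ and $(\zeta-z)^{-1}$ in the Laurent series of $w/B^2$ at $z$. Put
\[
T_w(\zeta)=\sum_{z\in S}\Big(\frac{a_z(w)}{\sinh^2(\zeta-z)}+r_z(w)\coth(\zeta-z)\Big).
\]
For real $y$, the function
\[
\zeta\longmapsto\tanh(\zeta-y)\big(B(\zeta)^{-2}-B(y)^2\big)
\]
is rational in $e^{2\zeta}$ and has finite limits as $\re\zeta\to\pm\infty$. Since $\tanh(t+i\pi/2)=\coth t$, the bracket vanishes at $\zeta=y+i\pi/2$ and cancels the pole of $\tanh(\zeta-y)$. The remaining poles lie at $S$ modulo $i\pi$ and have order at most two. The function is thus a linear combination of $1$, $\coth(\zeta-z)$ and $\sinh^{-2}(\zeta-z)$, for $z\in S$. Integrating against $\rho$ gives
\[
\frac{v(\zeta)}{B(\zeta)^2}-\int B(y)^2\tanh(\zeta-y)\,\rho(dy)=T_v(\zeta)+c
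\]
for a constant $c$. As $\zeta\to\pm\infty$ we have $v\to0$ and $B^2\to1$. The two limits show that $c=0$ and
\begin{equation}\label{eq:id}
v(\zeta)=B(\zeta)^2\Big(\int B(y)^2\tanh(\zeta-y)\,\rho(dy)+T_v(\zeta)\Big),\qquad
\int B^2\,d\rho+\sum_{z\in S}r_z(v)=0 .
\end{equation}

\emph{Step 3: the perturbation.} Let $e=u-v$. For $\zeta\in Q'\setminus S$, the residue theorem gives
\[
\sum_{z\in S}r_z(e)=\frac1{2\pi i}\oint_{\partial Q}\frac{e(\xi)}{B(\xi)^2}\,d\xi,\qquad
T_e(\zeta)=\frac{e(\zeta)}{B(\zeta)^2}+\frac1{2\pi i}\oint_{\partial Q}\frac{e(\xi)}{B(\xi)^2}\coth(\zeta-\xi)\,d\xi .
\]
Here $|\zeta-\xi|\ge\kappa$ and $|\coth(\zeta-\xi)|\lesssim1+|\zeta-\xi|^{-1}$. The integral of $|\coth(\zeta-\xi)|$ over $\partial Q$ is therefore $O(D+1/\kappa)=O(D)$. By \eqref{eq:Blow},
\begin{equation}\label{eq:noise}
\Big|\sum_{z\in S}r_z(e)\Big|+\sup_{Q'}|B^2T_e|\lesssim D\varepsilon .
\end{equation}

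\emph{Step 4: positivity.} Since $\coth^2t=t^{-2}+O(1)$ near $0$,
\[
a_z(u)=\frac{u(z)}{B_z(z)^2},\qquad
r_z(u)=\frac{u'(z)}{B_z(z)^2}-\frac{2u(z)B_z'(z)}{B_z(z)^3}.
\]
Cauchy's estimate gives $|B_z'(z)|\le4/\pi$. By \eqref{eq:stable} and \eqref{eq:fek},
\[
|a_z(u)|\le\theta\tau^{-2}\le C/K,\qquad r_z(u)\ge-4\theta\tau^{-3}\ge-C/K .
\]
Also $\int B^2\,d\nu_x\le\tau^2+m$. The second identity in \eqref{eq:id} reads
\[
\int B^2\,d\nu+\sum_{z\in S}r_z(u)=\int B^2\,d\nu_x+\sum_{z\in S}r_z(e).
\]
The negative parts of the $r_z(u)$ sum to $O(D\ell/K)$. Together with \eqref{eq:noise}, this yields
\begin{equation}\label{eq:mass}
\int B^2\,d(\nu+\nu_x)+\sum_{z\in S}\big(|r_z(u)|+|a_z(u)|\big)\lesssim m+D\varepsilon+D\ell/K .
\end{equation}
On $Q'$ we have $|B^2\coth(\zeta-z)|\le1$ and $|B^2\sinh^{-2}(\zeta-z)|\le|\cosh(\zeta-z)|^{-2}\le2$. Insert $T_v=T_u-T_e$ in the first identity of \eqref{eq:id}, and apply \eqref{eq:noise} and \eqref{eq:mass}.
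\end{proof}

\subsection{Main density-error bounds}
\begin{theorem}[Error of the trained density]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. For every data set and every initialization, Algorithm~\ref{alg} stops after at most $CDK^{13}$ iterations, and $\widehat g=\widehat g(\cdot;\widehat x)$ satisfies
\begin{align}
\|\widehat g-g\|_{L_1}&\le CD^{7/2}\,(\cE+1/K)&&\text{in model (S)},\label{eq:mainS}\\
\|\widehat g-g\|_{L_2}&\le C\beta s^{-1/2}D^{3}\,(\cE+1/K)&&\text{in model (L)}.\label{eq:mainL}
\end{align}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:force}, \ref{lem:stop} and~\ref{lem:cert} give the iteration count and
\[
\sup_{Q'}|v|\lesssim D^{5/2}(\cE+1/K).
\]
Let $b=\pi/4-2\kappa$. The measure $\rho$ has total mass zero and is supported in $[-D,D]$. So $|v(\zeta)|\lesssim e^{-2(|\re\zeta|-D)}$ when $|\re\zeta|\ge2D$ and $|\im\zeta|\le b$. It follows that
\[
\|v(\cdot\pm ib)\|_{L_2}\lesssim D^3(\cE+1/K).
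\]

Let $\widetilde v$ and $\widetilde\rho$ be the Fourier transforms of $v$ and $\rho$. The transform of $\cosh^{-2}$ is $\pi\omega/\sinh(\pi\omega/2)$, so $|\widetilde\rho(\omega)|\le e^{\pi|\omega|/2}|\widetilde v(\omega)|$. For $|\omega|\le4\ell$ this gives
\[
|\widetilde\rho(\omega)|^2e^{-\pi|\omega|/2}\le e^2\,|\widetilde v(\omega)|^2e^{2b|\omega|}.
\]
For $|\omega|>4\ell$ we use $|\widetilde\rho|\le2$. Plancherel's theorem on the lines $\im\zeta=\pm b$ now yields
\begin{equation}\label{eq:star}
\Big(\int_\R|\widetilde\rho(\omega)|^2e^{-\pi|\omega|/2}\,d\omega\Big)^{1/2}\lesssim D^3(\cE+1/K).
\end{equation}

In model (L), the transform of $g-\widehat g$ is $\Phi(\eta)\widetilde\rho(s\eta)$. The definition of $\beta$ and \eqref{eq:star} give \eqref{eq:mainL}.

In model (S), both densities are even. Their $L_1$ distance therefore equals that between the corresponding densities of $\log|X|$. These are $\nu*\psi$ and $\nu_{\widehat x}*\psi$, where $\psi$ is the density of $\log|Z|$ for a standard normal $Z$. We have
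\[
|\widetilde\psi(\omega)|^2=\frac1\pi\Big|\Gamma\Big(\frac{1+i\omega}2\Big)\Big|^2=\frac1{\cosh(\pi\omega/2)} .
\]
Hence $\|\rho*\psi\|_{L_2}\lesssim D^3(\cE+1/K)$ by \eqref{eq:star}. On $[-2D,2D]$, Cauchy--Schwarz bounds the $L_1$ norm by $2\sqrt D$ times the $L_2$ norm. The rest of the line contributes at most $2\,\mathbb P(|\log|Z||>D)\lesssim e^{-D}\le1/K$. This proves \eqref{eq:mainS}.
\end{proof}

\begin{corollary}[Direct i.i.d.\ sampling]\label{cor:iid}
Let $X_1,\dots,X_M$ be i.i.d.\ with density $g$, where $M\ge9$, and take $K=\lceil\sqrt M\rceil$. The initialization may depend on the data in any measurable way.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item Let $g$ be the density of $e^YZ$, where $Z$ is standard normal and independent of $Y$, and $\E e^{a|Y|}\le b$ for some $a,b>0$. In model (S) with $R=\max\{1,(\log M)/(2a)\}$,
\[
\E\|\widehat g-g\|_{L_1}\le C_{a,b}\,(\log M)^{7/2}M^{-1/2}.
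\]
\item Let $g$ be a location mixture of standard Gaussian or standard Cauchy densities, with locations in $[-R_0,R_0]$ and $R_0\ge1$. In model (L) with $R=2R_0$ and $s$ as in Remark~\ref{rem:ex},
\[
\E\|\widehat g-g\|_{L_2}^2\le C(R_0+\log M)^6\times
\begin{cases}M^{-3/4}&\text{for the Gaussian kernel},\\ M^{-1}&\text{for the Cauchy kernel}.\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The empirical CF is unbiased with variance at most $1/M$, so $\E\cE^2\le1/M$. Part (b) follows from \eqref{eq:mainL} and Remark~\ref{rem:ex}, since $s\ge1/2$.

For (a), clip $Y$ to $[-R,R]$. By Markov's inequality, this changes $g$ in $L_1$, and $G$ uniformly, by at most $2bM^{-1/2}$. Apply \eqref{eq:mainS} to the clipped mixture.
\end{proof}

\subsection{Discussion of the error bounds}
The moment condition in (a) holds for every centered Gaussian scale mixture with a bounded density and a finite absolute moment of some positive order. Indeed, $\E|X|^{\pm a}=\E e^{\pm aY}\,\E|Z|^{\pm a}$ is then finite for small $a>0$. This covers the Student, Laplace, logistic and symmetric stable laws \cite{AM,Feller}. In particular, it covers the Cauchy benchmark of \cite{DE} and every centered Gaussian--Laplace mixture. The power $M^{-1/2}$ is optimal already for one Gaussian with unknown scale. We do not claim that the exponent for Gaussian locations is optimal.

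The spacing constraint serves only to let a deterministic method leave saddle points. The underlying property belongs to the unconstrained energy
\[
\mathcal L(x)=-\frac12\iint\log\cosh(y-y')\,\rho(dy)\,\rho(dy'),\qquad K\,\partial_k\mathcal L(x)=v(x_k).
\]
Both losses become $\mathcal L$ when the CF is exact and the sum over nodes is replaced by the full integral.

\begin{corollary}[Landscape]\label{cor:landscape}
Let $\nu$ be any probability measure on $[-R,R]$. Suppose that $x\in\R^K$ satisfies
\[
\|K\nabla\mathcal L(x)\|_\infty\le K^{-6},\qquad K\nabla^2\mathcal L(x)\succeq-K^{-5/2}I,
\]
as every local minimizer does. Then $\sup_\R|v|\le C(R+\log K)(\log K)/K$.
\end{corollary}

\begin{proof}
If the largest coordinate exceeded $D$, the value of $v$ there would be at least
\[
\tanh\ell-(1-1/K)\ge1/(3K)>K^{-6}.
\]
The smallest coordinate is treated in the same way, so $x\in[-D,D]^K$.

Testing the Hessian on the difference of the $j$th and $k$th coordinate vectors gives
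\[
v'(x_j)+v'(x_k)+\frac2K\tanh^2(x_j-x_k)\ge-2K^{-5/2}.
\]
Thus any two coordinates at which $v'<-\theta$ are more than $h$ apart. Also $|v'|\le3\le C_0$ for $|\im\zeta|\le\pi/8$. Lemma~\ref{lem:count} with $u=v$ gives $m\lesssim D\ell/K$. Lemma~\ref{lem:cert} with $\varepsilon=0$ then gives the bound on $[-2D,2D]$. Outside this interval, $|v|\lesssim K^{-2}$.
\end{proof}

\begin{remark}[The order $1/K$ is necessary]
Take $R=\ell+3$, and let $\nu$ have mass $1/(2K)$ at $-R$ and the rest at $R$. For any $x\in\R^K$, put $N(t)=\sum_k(1+\tanh(t-x_k))$. For $t\in\{0,1\}$, the number $Kv(t)$ is within $0.02$ of $1-N(t)$. If $|N(0)-1|\le0.1$, then $\tanh(-x_k)\le0.1$ for every $k$. Log-concavity of $1+\tanh$ then gives $N(1)\ge1.6\,N(0)\ge1.44$. So $\sup_\R|v|\ge0.08/K$ for every $x$. For this target, Corollary~\ref{cor:landscape} is sharp up to a factor $C\log^2K$.
\end{remark}

\section{Pseudo-samples from dependent data}\label{sec:pseudo}
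Following \cite{DE}, suppose that a resampling scheme applied to an observed history of length $N$ produces $M$ conditionally i.i.d.\ draws with CF $G_N^\dagger$. Write $\E^\dagger$ for expectation given the history, and put
\[
B^{(2)}_{P,N}=\frac1P\sum_{p=1}^P|G_N^\dagger(\eta_p)-G(\eta_p)|^2 .
\]

\begin{corollary}[Conditional error bound]
Suppose that the true fixed-horizon density $g$ satisfies Assumption~\ref{ass}, and run Algorithm~\ref{alg} on the pseudo-samples. Then \eqref{eq:mainS} and \eqref{eq:mainL} hold in $\E^\dagger$-expectation, with $\cE$ replaced by $(B^{(2)}_{P,N}+1/M)^{1/2}$.
\end{corollary}

\begin{proof}
The conditional bias--variance decomposition gives $\E^\dagger\cE^2\le B^{(2)}_{P,N}+1/M$. Apply Theorem~\ref{thm:main} and Cauchy--Schwarz.
\end{proof}

The resampling law itself is unrestricted. In particular, it may be discrete, as it is for a block bootstrap.

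\section{Multi-dimensional extension}\label{sec:multi}
Let $g^{(d)}$ be the density of $e^Y\mathbf Z$, where $\mathbf Z$ is standard normal in $\R^d$ and $Y$ is independent of $\mathbf Z$ with law $\nu$ on $[-R,R]$. Its first marginal satisfies (S). Run Algorithm~\ref{alg} on the first coordinates of the data, and let $\widehat g^{(d)}$ be the spherical mixture with mixing law $\nu_{\widehat x}$.

\begin{corollary}[Spherical scale mixtures]
For every $d\ge1$,
\[
\|\widehat g^{(d)}-g^{(d)}\|_{L_1(\R^d)}\le C_d\,D^{3+d/2}(\cE+1/K).
\]
\end{corollary}

\begin{proof}
By spherical symmetry, the distance equals $\|\rho*\psi_d\|_{L_1}$, where $\psi_d$ is the density of $\log\|\mathbf Z\|_2$. Stirling's formula gives
\[
|\widetilde\psi_d(\omega)|^2=\frac{|\Gamma((d+i\omega)/2)|^2}{\Gamma(d/2)^2}\le C_d(1+|\omega|)^{d-1}e^{-\pi|\omega|/2}.
\]
Use \eqref{eq:star} for $|\omega|\le4\ell$ and $|\widetilde\rho|\le2$ elsewhere. This bounds $\|\rho*\psi_d\|_{L_2}$ by $C_d\ell^{(d-1)/2}D^3(\cE+1/K)$. Pass to $L_1$ as in the proof of Theorem~\ref{thm:main}.
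\end{proof}

\section{Complexity analysis}\label{sec:cost}
We count arithmetic operations and evaluations of elementary functions. The number of nodes is $P=O(D\ell^2)$ in model (S) and $P=O(D\ell)$ in model (L). Forming the empirical CF costs $O(MP)$, and one gradient costs $O(KP)$. After the substitution $x_k\mapsto x_k-(k-1)h$, the projection $\Pi$ is an isotonic regression followed by clipping, which costs $O(K)$ \cite{BC}. The total is
\[
O(MP)+O(DPK^{14}).
\]
This is the cost formula $O(MP)+O(EPK)$ of \cite{DE}, now with a proved bound on the number $E$ of epochs and with no restarts. Under Corollary~\ref{cor:iid}, it is polynomial in $M$ and $R$. We have not optimized the exponent of $K$, and the bound is not meant as a practical running time.

\section{Conclusion and future work}\label{sec:end}
For equal-weight mixtures on the line with one trained parameter per component, suitable Fourier nodes and weights make projected gradient training succeed from any start in polynomial time. The error depends only on the CF error at the nodes, the number of components, the parameter range and the kernel. For centered Gaussian scale mixtures, it suffices to space the nodes of the ordinary squared loss geometrically.

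Three questions remain open. The first is whether a polynomial bound holds when $K$ equals the number of target components. Our proof discards $O(D\ell)$ unstable parameters, which costs $O(D\ell/K)$. The second is whether a different weight gives the near-parametric rate for Gaussian locations with polynomial dependence on the range. The third is joint training of locations and scales, for which we know no analogue of \eqref{eq:id}.

\appendix
\section{Proof of Lemma~\ref{lem:force}}\label{app}
We use the following bound for the trapezoidal rule \cite[Theorem~5.1]{TW}. Let $F$ be analytic for $|\im t|<a$ and tend to zero uniformly at infinity in this strip. Suppose that the integral of $|F|$ over each horizontal line in the strip is at most $J$. Then, for every real $t_0$,
\begin{equation}\label{eq:trap}
\Big|\Delta\sum_{j\in\mathbb Z}F(t_0+j\Delta)-\int_\R F\Big|\le\frac{2J}{e^{2\pi a/\Delta}-1}.
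\end{equation}

In both models, $K\nabla^2L=\operatorname{diag}(u'(x_k))+H/K$ for a matrix $H$ given below. For the Lipschitz bound, it suffices to bound $u'$ and the entries of $H$.

\paragraph{Scale model.}
Here $|d_p|\le2$ and $P\Delta\lesssim D$, so $L\lesssim D$. For $|\im t|\le\pi/8$, both $|\chi'(t)|$ and $|\chi''(t)|$ are $O(e^{-|\re t|})$. This bounds $u'$ and
\[
H_{jk}=2\Delta\sum_p\chi'(x_j+t_p)\chi'(x_k+t_p),
\]
which proves (i).

For $|b|<\pi/4$, the function $a\mapsto|\chi'(a+ib)|=2e^{2a}\exp(-e^{2a}\cos2b)$ is unimodal. Its integral and its maximum are both at most $1/\cos2b$. This is $O(\ell)$ for $|b|\le\pi/4-\kappa/2$. Thus, for $\zeta\in Q$,
\[
\Delta\sum_{t\in\Delta\mathbb Z}|\chi'(\zeta+t)|\lesssim\ell,\qquad
\Delta\sum_{t\in\Delta\mathbb Z}|\chi'(\zeta+t)|^2\lesssim\ell^2 .
\]
By Cauchy--Schwarz, replacing $\widehat G_M$ with $G$ changes $u(\zeta)$ by $O(\ell D^{1/2}\cE)$. The resulting expression is $\Delta\sum_pF(t_p)$, where
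\[
F(t)=-2\chi'(\zeta+t)\int\chi(y+t)\,\rho(dy).
\]
The grid points below $-4D$ would add $O(e^{-2D})$ to this sum, and those above $4D$ would add $O(\ell\exp(-e^{6D}))$. By \eqref{eq:trap} with $a=\kappa/2$ and $J\lesssim\ell$, the full sum differs from $\int F$ by $O(\ell K^{-\pi})$. Finally, the substitution $w=e^{2t}$ gives
\[
-2\int_\R\chi'(\zeta+t)\chi(y+t)\,dt=\frac{2e^{2\zeta}}{e^{2\zeta}+e^{2y}}=1+\tanh(\zeta-y).
\]
Since $\rho$ has total mass zero, $\int F=v(\zeta)$. This proves (ii).

\paragraph{Location model.}
Here $|d_p|\le2e^{\pi\omega_p/4}$, so
\[
L\lesssim\Delta\sum_p(1+\omega_p^{-2})\lesssim D .
\]
For $|\im\zeta|\le\pi/8$, the terms of $u'(\zeta)$ are $O(\Delta(1+\omega_p)e^{-\pi\omega_p/8})$. The same bound holds for the terms of
\[
H_{jk}=\Delta\sum_p\frac{\omega_p\cos(\omega_p(x_j-x_k))}{\sinh(\pi\omega_p/2)} .
\]
This proves (i).

For $\zeta\in Q$, both $|\sin\omega\zeta|$ and $|\cos\omega\zeta|$ are at most $\cosh(\pi\omega/4)$. Replacing $\widehat G_M$ with $G$ therefore changes $u(\zeta)$ by at most
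\[
C\Delta\sum_p(1+\omega_p^{-1})\,|\widehat G_M(\eta_p)-G(\eta_p)|\lesssim(D\ell)^{1/2}\cE .
\]
The resulting expression is
\[
\int\Delta\sum_pF_{\zeta-y}(\omega_p)\,\rho(dy),\qquad F_z(\omega)=\frac{\sin\omega z}{\sinh(\pi\omega/2)} .
\]
Here $|\re z|\le4D$ and $|\im z|\le\pi/4$. Extending the sum beyond $4\ell/\pi$ changes it by $O(e^{-\ell})=O(1/K)$. The function $F_z$ is even and satisfies the hypotheses of \eqref{eq:trap} with $a=1$ and $J\lesssim De^{4D}$. The quadrature error is therefore $O(De^{(4-2\pi)D})=O(1/K)$. The classical integral $\int_0^\infty F_z(\omega)\,d\omega=\tanh z$ now proves (ii). \qed

\begin{thebibliography}{99}\small
\bibitem{AM} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B} 36 (1974), 99--102.
\bibitem{AKSG} M. Arbel, A. Korba, A. Salim and A. Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS}, 2019.
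\bibitem{BC} M.~J. Best and N. Chakravarti. Active set algorithms for isotonic regression; a unifying framework. \emph{Math. Program.} 47 (1990), 425--439.
\bibitem{Chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194 (2022), 487--532.
\bibitem{DE} D.-M. Dang and V. Entoma. A data-driven Fourier-mixture neural-network method for density estimation. arXiv:2605.18019, 2026.
\bibitem{DTZ} C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}, 2017.
\bibitem{DSBHS} R. Duong, V. Stein, R. Beinert, J. Hertrich and G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. Preprint, 2024.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{EM26} Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
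\bibitem{Jin} C. Jin, Y. Zhang, S. Balakrishnan, M.~J. Wainwright and M.~I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem{KS} S. Karlin and W.~J. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem{Lindsay} B.~G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17 (1989), 722--740.
\bibitem{ML} L. Meier and D.~G. Luenberger. Approximation of linear constant systems. \emph{IEEE Trans. Automat. Control} 12 (1967), 585--588.
\bibitem{RQS} N. Rux, M. Quellmalz and G. Steidl. Smoothed distance kernels for MMDs and applications in Wasserstein gradient flows. Preprint, 2025.
\bibitem{ST} E.~B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.} 56 (2014), 385--458.
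\bibitem{XHM} J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. \emph{NeurIPS}, 2016.
\bibitem{Zhang} R. Zhang. Cramer type distances for learning Gaussian mixture models by gradient descent. arXiv:2307.06753, 2023.
\bibitem{ZXFD} M. Zhou, W. Xu, M. Fazel and S.~S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.
\end{thebibliography}
\end{document}
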